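\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{Def}{\textbf{Definition}}
\newtheorem{ass}{\textbf{Assumption}}

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\lam}{\vc{\lambda}}
\newcommand{\Lam}{\vc{\Lambda}}
\newcommand{\feas}{\mathcal{D}}
\newcommand{\learners}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gmax}{G_{\mathrm{MAX}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Anytime Experimental Design Networks:\\ The Price of Not Knowing When Learners Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimental design network routes Poisson data streams to Bayesian learners, at rates tuned to an acquisition time $T$ that is announced in advance. We ask what is lost when $T$ is unknown, so that a single policy must compete with the optimum for every $T$ at once. We first show that static rates admit no constant guarantee. With $m$ successive rate allocations, for fixed $m$, the best worst-case ratio is $(m+o(1))\log\log\Gamma/\log\Gamma$, where $\Gamma$ is the total model dimension times a logarithmic signal-to-noise factor. We then give an explicit schedule that, for each fixed $\varepsilon>0$, changes rates $O(\log\Gamma)$ times and collects a fraction $0.82-\varepsilon$ of the optimum at all times. No policy can guarantee more than $\sqrt3/2\approx0.866$, even with feedback from the learners. We do not determine the optimal constant, but we show that a schedule obtained from a linear program approaches it. Finally, matching the optimum at all times is possible in a network that is $e$ times faster, and no smaller factor suffices.
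\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the experimental design networks of Liu, Li, Su, Yeh, and Ioannidis~\cite{liu}. Sources emit labeled samples, a capacitated network carries them, and learners use them for Bayesian linear regression. The operator chooses rates to maximize the expected sum of the learners' D-optimality criteria at the end of an acquisition period of length $T$.

The best rates depend on $T$. Over a short period, they favor the samples that carry the most information per unit of bandwidth. Over a longer one, the directions that these samples measure become well known, and bandwidth is better spent on weaker or more distant sensors. Yet $T$ is often outside the operator's control. A model may be needed when a storm arrives, when a link fails, or whenever a user asks for it.

This raises a basic question: \emph{can a network serve its learners nearly optimally without knowing when they will stop?} Existing techniques give a partial answer. The Frank-Wolfe variant of~\cite{liu} discretizes the continuous greedy algorithm~\cite{calinescu,bian}. If the greedy directions are used as rates in real time, the usual analysis gives a ratio of $1-1/e\approx0.632$ at every horizon. This leaves open whether rates need to change at all, and how much of the loss is unavoidable.

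Our contributions are the following.
\begin{itemize}
\item We determine the price of static rates, including the leading constant. For $|\learners|$ learners in dimension $d$ and bounded signal-to-noise ratio, the best horizon-independent allocation loses a factor $(1+o(1))\log(d|\learners|)/\log\log(d|\learners|)$ in the worst case. Using $m$ allocations in succession divides this factor by $m$.
\item We give a simple schedule with ratio $0.82-\varepsilon$ at all horizons and on all topologies. The number of rate changes does not depend on the links or on the number of experiments.
\item We prove that no policy, adaptive or not, guarantees more than $\sqrt3/2$. We reduce the worst case over all networks to a problem about concave functions of one variable. The reduction yields a schedule whose worst-case ratio is optimal up to $\varepsilon$, and shows that feedback does not improve that ratio.
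\item We show that the speedup needed to compensate fully for an unknown horizon is exactly $e$.
\end{itemize}

Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:pre} collects facts about the objective. We pose the problem in Section~\ref{sec:problem}, and state and prove the theorems in Section~\ref{sec:result}. Sections~\ref{sec:ext} and~\ref{sec:conclusion} contain extensions and open questions. The lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

\noindent\textbf{Experimental Design.}
Liu et al.~\cite{liu} give a $(1-1/e)$-approximation for a known horizon. Li et al.~\cite{li} extend it to multicast and to distributed computation, again for a known horizon. Classic sequential constructions, such as Wynn's~\cite{wynn}, need no horizon, and approach a D-optimal design as the sample size grows. In the online design problem of Asadollahi and Ostrovskii~\cite{asad}, features change adversarially and information is not pooled across rounds. We know of no earlier study of the horizon in design networks.

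\vskip 0.2\baselineskip
\noindent\textbf{Incremental Maximization.}
The closest line of work seeks an ordering of a ground set in which every prefix is nearly optimal for its size~\cite{bernstein,disser}. For monotone submodular functions, Bienkowski et al.~\cite{bienkowski} recently improved the greedy ratio from $1-1/e$ to about $0.728$, and showed that no deterministic ordering guarantees more than $0.8$. Our model differs in having divisible rates, network constraints, and a concave objective. Concavity is what lets us pass both of these numbers. Our reduction to menus parallels the reduction to separable instances by Disser et al.~\cite{disser}. In their instances only the best single solution counts, whereas in ours fractions of several solutions can be combined.

\vskip 0.2\baselineskip
\noindent\textbf{Hedging Across Scales.}
We borrow three familiar ideas. Averaging one solution per scale is standard in simultaneous optimization~\cite{goel}. Concatenating solutions along a Lagrangian envelope is used for minimum latency~\cite{archer}. The constant $e$ is the randomized ratio of online bidding~\cite{chrobak}, and the last step in our lower bound on the speedup is a form of the duality argument for that problem.

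\section{Technical Preliminary}\label{sec:pre}

Logarithms are natural, and $y_+=\max\{y,0\}$.

\subsection{Experimental Design Networks}

We recall the model of~\cite{liu}. The network is a directed acyclic graph with link capacities. A sample has a feature vector in a finite set $\mathcal{X}\subset\reals^d$ and a label of some type. Sources generate each feature and type at given rates. For each feature and type, a node forwards no more than it receives or generates. Learner $\ell\in\learners$ uses one type, with noise variance $\sigma_\ell^2$, and has prior covariance $\vc{\Sigma}_\ell$.

We index pairs $(\ell,\vc{x})$ by $i$, and write $\lambda_i$ for the rate at which $\ell$ receives samples of its type with features $\vc{x}$. The achievable vectors $\lam$ form a polytope $\feas$ that contains $\vc{0}$.

Let $D=d|\learners|$. Let $\vc{a}_i\in\reals^D$ equal $\vc{\Sigma}_\ell^{1/2}\vc{x}/\sigma_\ell$ in the block of learner $\ell$, and zero elsewhere. For sample counts $\vc{n}$, the total improvement of the D-optimality criteria over the priors is
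\[
G(\vc{n})=\log\det A(\vc{n}),\qquad A(\vc{n})=I+\textstyle\sum_i n_i\vc{a}_i\vc{a}_i^\top .
\]
Put $U(\Lam)=\E[G(\vc{n})]$, where the $n_i$ are independent Poisson variables with means $\Lambda_i$. The problem of~\cite{liu} is
\begin{equation}\label{eq:opt}
\OPT(T)=\max_{\lam\in\feas}U(T\lam).
\end{equation}
We exclude the trivial case $\OPT\equiv0$. Let $g_i=\log(1+\|\vc{a}_i\|^2)$ and $\Gmax=\max_i g_i$. Throughout, $\Gamma$ is any number with
\begin{equation}\label{eq:gamma}
\Gamma\ge d|\learners|(1+\Gmax).
\end{equation}

\subsection{Properties of the Objective}

The next two lemmas serve only as tools.

\begin{lem}\label{lem:concave}
$U$ is nondecreasing and concave, and $U(\vc{0})=0$.
\end{lem}

The proof checks the discrete Hessian criterion that Dughmi, Roughgarden, and Yan~\cite{dughmi} use for Poisson rounding.\footnote{The objective is described as non-concave in~\cite{liu}, on the basis of a numerical example with $D=1$. That example cannot be correct. For $D=1$ one has $U(\Lam)=\int_0^\infty \big(1-\exp(-\sum_i\Lambda_i(1-e^{-sa_i^2}))\big)e^{-s}\,ds/s$, which is visibly concave.} Since $\feas$ is convex, $\OPT$ is concave as well. In particular, for $c>0$,
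\begin{equation}\label{eq:scale}
\begin{split}
U(c\Lam)&\ge\min\{1,c\}\,U(\Lam),\\
\OPT(cT)&\le\max\{1,c\}\,\OPT(T).
\end{split}
\end{equation}
The second lemma handles very short and very long horizons.

\begin{lem}\label{lem:ends}
(a) We have $\log(1+\langle\vc{g},\Lam\rangle)\le U(\Lam)\le\langle\vc{g},\Lam\rangle$. If $t>0$ and $y=\OPT(t)\le1$, then $\OPT(T)\le(1+y)\,yT/t$ for all $T$.

(b) There is $\lam^\infty\in\feas$ such that, for all $T>0$ and $K\ge1$,
\[
U(T\lam^\infty/K)\ge\OPT(T)-\Gamma\log(eK\Gamma).
\]
\end{lem}

By part (a) and concavity, $\OPT$ is a continuous increasing bijection of $[0,\infty)$.

\section{Problem Formulation}\label{sec:problem}

A \emph{policy} chooses rates $\lam(s)\in\feas$ at each time $s\ge0$, without knowing the horizon. It may use randomness and everything observed before time $s$, including the learners' posteriors. A \emph{schedule} is a policy given by a fixed measurable function $\lam(\cdot)$. It has \emph{$m$ phases} if $[0,\infty)$ splits into at most $m$ intervals on which it is constant. The allocations of~\cite{liu} are the one-phase schedules.

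Like the steady-state model of~\cite{liu}, ours ignores queueing transients.

\begin{ass}\label{ass:pois}
Samples of index $i$ arrive with intensity $\lambda_i(s)$. Under a schedule, the arrival processes are independent Poisson processes.
\end{ass}

Let $\vc{n}(T)$ be the counts at time $T$, and let $W(T)=\E[G(\vc{n}(T))]$ be the welfare. For a schedule,
\[
W(T)=U(\Lam(T)),\qquad \Lam(T)=\textstyle\int_0^T\lam(s)\,ds.
\]
Since $\Lam(T)/T\in\feas$, no schedule beats $\OPT(T)$, even if $T$ is known. For general policies, we use only the identity $\E[n_i(T)]=\int_0^T\E[\lambda_i(s)]\,ds$.

\begin{Def}
A policy is \emph{$\rho$-competitive} if $W(T)\ge\rho\,\OPT(T)$ for all $T>0$. It has \emph{lag} $c$ if $W(cT)\ge\OPT(T)$ for all $T>0$.
\end{Def}

Lag compares the amounts of data needed to reach the same accuracy, as the statistical notion of design efficiency does. By rescaling time, lag $c$ means that the optimum is matched at every horizon once all capacities and source rates are multiplied by $c$.

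We denote by $\rho^*$ the supremum of those $\rho$ for which every network has a $\rho$-competitive policy.

\section{Main Results}\label{sec:result}

\subsection{The Price of Static Rates}

Our first result shows that no fixed number of reconfigurations gives a constant ratio.

\begin{thm}\label{thm:static}
Fix $m\ge1$ and let $\Gamma\to\infty$.

(a) Every network satisfying~\eqref{eq:gamma} has an $m$-phase schedule with competitive ratio
\[
(m-o(1))\frac{\log\log\Gamma}{\log\Gamma}.
\]

(b) There is a network satisfying~\eqref{eq:gamma}, with one link and one learner, in which no $m$-phase schedule has ratio above $(m+o(1))\log\log\Gamma/\log\Gamma$.
\end{thm}

\subsection{Algorithm and Theoretical Guarantee}

Algorithm~\ref{alg:price} solves~\eqref{eq:opt} on a grid of horizons and runs the solutions in order. What matters is how long each solution is run. The slope of $\OPT$ is the marginal value of time, which we regard as a price. The algorithm stays with a solution for as long as its own horizon, multiplied by a constant times the drop in the logarithm of the price there. It thus dwells where $\OPT$ bends, and skips the stretches where $\OPT$ is linear.

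\begin{algorithm}[t]
\caption{Falling-Price Schedule}\label{alg:price}
\KwIn{A network, $\varepsilon\in(0,1/2]$, and $\kappa=15/13$.}
Set $t_0=v_0=0$. Choose rational $t_1<t_2<\cdots$ whose values $v_j=\OPT(t_j)$ satisfy $v_1\in[\varepsilon/2,\varepsilon]$ and $v_{j+1}/v_j\in[1+\varepsilon/2,1+\varepsilon]$ for $j\ge1$. Stop at the first $J$ with $v_J\ge\varepsilon^{-1}\Gamma\log(e\Gamma/\varepsilon)$.\\
For $j=1,\dots,J$, let $\lam^j$ solve~\eqref{eq:opt} for $T=t_j$, and let $p_j=(v_j-v_{j-1})/(t_j-t_{j-1})$.\\
For $j=1,\dots,J-1$ in turn, run $\lam^j$ for $\kappa t_j\log(p_j/p_{j+1})$ time units. Then run $\lam^J$.\\
At time $t_J$, interrupt line 3 and run $\lam^\infty$ forever.
\end{algorithm}

\begin{thm}\label{thm:anytime}
We have
\[
0.82\le\rho^*\le\sqrt3/2 .
\]
On every network, Algorithm~\ref{alg:price} is $0.82(1-\varepsilon)$-competitive and has $O(\varepsilon^{-1}\log(\Gamma/\varepsilon))$ phases. If line~3 is replaced by the solution of a linear program that depends only on the numbers $t_j$ and $v_j$, the schedule is $(1-\varepsilon)\rho^*$-competitive, with the same bound on the number of phases.
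\end{thm}

Recall that $\rho^*$ is defined over adaptive policies. The last claim therefore says that feedback does not improve the worst-case ratio against $\OPT$. For lag, we obtain the exact constant.

\begin{thm}\label{thm:lag}
The schedule that runs, at each time $s$, an optimal allocation for the horizon $s$ has lag $e$. For every $c<e$, there is a network in which no policy has lag $c$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:static}}

\noindent\textbf{Part (a).}
Let $k$ be the least integer with $k^{mk}\ge\Gamma\log^3\Gamma$, so that $k\sim\log\Gamma/(m\log\log\Gamma)$. For $0\le j\le mk$, define $T_j$ by $\OPT(T_j)=k^{j-1}$, and let $\lam^j$ be optimal for $T_j$. By~\eqref{eq:scale}, $T_{j-1}\le T_j/k$.

The phases change at times $T_k,T_{2k},\dots,T_{(m-1)k}$. Phase $r$ runs the average of the $k+2$ allocations
\[
\lam^{(r-1)k},\ \lam^{(r-1)k+1},\ \dots,\ \lam^{rk},\ \lam^\infty .
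\]
Put $K=k(k+2)/(k-1)$, so that $K\ge k+2$ and $K\sim k$.

Suppose that $T_j\le T\le T_{j+1}$. The allocation $\lam^j$ is part of the average throughout $[T_{j-1},T]$, where $T_{-1}=0$. This interval has length at least $(1-1/k)T$. Hence $\Lam(T)\ge T\lam^j/K$, and~\eqref{eq:scale} gives
\begin{align*}
W(T)&\ge\min\{1,T/(KT_j)\}\,k^{j-1},\\
\OPT(T)&\le\min\{k,T/T_j\}\,k^{j-1}.
\end{align*}
The ratio is at least $1/K$.

If $T\le T_0$, then in the same way $W(T)\ge T/(kKT_0)$. By Lemma~\ref{lem:ends}(a), the ratio is at least $1/((1+1/k)K)$. If $T\ge T_{mk}$, then $\OPT(T)\ge\Gamma\log^2\Gamma$ for large $\Gamma$, and $\Lam(T)\ge T\lam^\infty/K$. By Lemma~\ref{lem:ends}(b), the ratio is $1-o(1)$. In all cases, the ratio is at least $(1-o(1))/k$.

\smallskip
\noindent\textbf{Part (b).}
For a large integer $k$, let $B=\lceil k\log^3k\rceil$ and $\xi=1/\log k$. The learner has identity prior covariance and unit noise. Its coordinates form classes $j=1,\dots,k$, and class $j$ has $B^j$ coordinates. Each coordinate in class $j$ is measured by a feature vector equal to $k^{-j}$ times its basis vector. One source generates each feature at rate $1$, and the link has capacity $1$. Here $d(1+\Gmax)\le4B^k$, so we can take $k\sim\log\Gamma/\log\log\Gamma$.

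Consider the horizons $T_j=\xi(Bk^2)^j$. Divide the link evenly within class $j$, and apply Lemma~\ref{lem:ends}(a) to each coordinate. Uniformly in $j$,
\begin{align*}
\OPT(T_j)&\ge B^j\log\big(1+\xi k^{2j}\log(1+k^{-2j})\big)\\
&=(1-o(1))\,\xi B^j .
\end{align*}

Now take an $m$-phase schedule, and let $L_i$ be the expected number of class-$i$ samples at time $T_j$. Then $\sum_iL_i\le T_j$. By Jensen's inequality, class $i$ contributes at most
\[
B^i\log\big(1+k^{-2i}L_i/B^i\big)\le k^{-2i}L_i .
\]
The classes $i>j$ together contribute at most $\xi B^j/k^2$. The classes $i<j$ contribute at most
\[
\sum_{i<j}B^i(j-i)\log(Bk^2)=O(B^{j-1}\log k)=o(\xi B^j/k).
\]
Class $j$ contributes at most $\xi B^jf_j$, where $f_j$ is its average rate on $[0,T_j]$. Each $f_j$ is at most the sum of the rates of class $j$ over the $m$ phases, so $\sum_jf_j\le m$. Some $j$ therefore has $f_j\le m/k$, and the ratio at $T_j$ is at most $(m+o(1))/k$. \hfill$\qed$

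\subsection{Proof of Theorem~\ref{thm:anytime}}

We reduce the problem to one in which only horizons and their values remain.

\begin{Def}
A \emph{menu} consists of rationals $0=t_0<\dots<t_J$ and reals $0=v_0<\dots<v_J$ whose piecewise linear interpolant $\bar v$ is concave. A \emph{plan} is a measurable map $\vc{\pi}:[0,\infty)\to\reals_+^J$ with $\sum_j\pi_j(s)\le1$ for all $s$.
\end{Def}

Here $\pi_j(s)$ is the share of time given to entry $j$, and one copy of that entry takes time $t_j$. Let
\[
\mu_j(T)=\frac1{t_j}\int_0^T\pi_j(s)\,ds,\qquad N_j(T)=\sum_{k\ge j}\mu_k(T).
\]
A plan is credited with the most valuable unit mass of copies that it holds:
\begin{align}
V(T)&=\max\Big\{\sum_j\alpha_jv_j: 0\le\alpha_j\le\mu_j(T),\,\sum_j\alpha_j\le1\Big\}\notag\\
&=\sum_j(v_j-v_{j-1})\min\{1,N_j(T)\}\label{eq:layer}\\
&=\min_{\theta\ge0}\Big\{\theta+\sum_j\mu_j(T)(v_j-\theta)_+\Big\}.\label{eq:dual}
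\end{align}
Eq.~\eqref{eq:layer} fills the unit of mass from the top entry down, and \eqref{eq:dual} is linear programming duality. The \emph{value} of the menu is
\begin{equation}\label{eq:lp}
r=\max_{\vc{\pi}}\ \min_{1\le j\le J}V(t_j)/v_j .
\end{equation}
We have $r\le1$, since concavity of $\bar v$ gives $V(t_1)\le v_1$. Averaging a plan over each interval $(t_{j-1},t_j]$ leaves every $V(t_j)$ unchanged. So \eqref{eq:lp} is a linear program with $O(J^2)$ variables, and some optimal plan is constant on these intervals. For that plan, $V$ is concave on each interval by~\eqref{eq:dual}. Hence $V\ge r\bar v$ on all of $[0,t_J]$.

The first two lemmas pass between menus and networks.

\begin{lem}\label{lem:transfer}
Take the menu from line~1 of Algorithm~\ref{alg:price}, and a plan with $V\ge\rho\bar v$ on $[0,t_J]$, where $\rho\le1$. The schedule that runs $\sum_j\pi_j(s)\lam^j$ until time $t_J$, and $\lam^\infty$ afterwards, is $(1-\varepsilon)\rho$-competitive.
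\end{lem}

\begin{lem}\label{lem:line}
For every menu and every $\eta>0$, there are a network and a number $Z>0$ such that:

(a) $\OPT(t_j)\ge Z(v_j-\eta)$ for all $j$;

(b) for every policy, some plan satisfies $W(T)\le Z(V(T)+\eta)$ for all $T\le3t_J$.
\end{lem}

The network in Lemma~\ref{lem:line} is a line on which each learner's more precise sensors lie farther upstream. The other two lemmas bound the values of menus.

\begin{lem}\label{lem:price}
For every menu, the plan described in line~3 of Algorithm~\ref{alg:price} satisfies $V\ge0.82\,\bar v$ on $[0,t_J]$.
\end{lem}

\begin{lem}\label{lem:geometric}
Let $Q>1$ be rational. The menu with $t_j=(Q+2)^j$ and $v_j=Q^j$ for $1\le j\le J$ has value
\[
r\le1-\frac{Q-1}{Q(Q+2)}+\frac1J .
\]
\end{lem}

Let $r^*$ be the infimum of $r$ over all menus. Apply Lemma~\ref{lem:transfer} to the optimal plan of~\eqref{eq:lp}. This gives a $(1-\varepsilon)r^*$-competitive schedule on every network, so $\rho^*\ge r^*$.

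Conversely, fix a menu and $\eta<v_1$. A $\rho$-competitive policy on the network of Lemma~\ref{lem:line} yields a plan with $V(t_j)+\eta\ge\rho(v_j-\eta)$ for all $j$. Thus $r+\eta/v_1\ge\rho(1-\eta/v_1)$. Letting $\eta\to0$ gives $\rho^*\le r$. We conclude that
\[
\rho^*=r^* .
\]

Lemmas~\ref{lem:transfer} and~\ref{lem:price} give the ratio of Algorithm~\ref{alg:price}, and $r^*\ge0.82$. Both schedules have at most $J+1=O(\varepsilon^{-1}\log(\Gamma/\varepsilon))$ phases. Finally, let $J\to\infty$ and $Q\to1+\sqrt3$ in Lemma~\ref{lem:geometric}. We obtain $r^*\le1-\sqrt3/(6+4\sqrt3)=\sqrt3/2$. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:lag}}

Let $\lam(s)$ be a measurable choice of a maximizer of $U(s\lam)$ over $\feas$. One exists because $U$ is continuous and $\feas$ is compact. The measure $ds/s$ has mass one on $[T,eT]$. By Lemma~\ref{lem:concave} and Jensen's inequality,
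\begin{align*}
W(eT)&\ge U\Big(\int_T^{eT}s\lam(s)\,\frac{ds}s\Big)\\
&\ge\int_T^{eT}\OPT(s)\,\frac{ds}s\ \ge\ \OPT(T).
\end{align*}

For the lower bound, fix $c<e$ and $\xi\in(0,1/2)$. Apply Lemma~\ref{lem:line} to the menu $t_j=j$, $v_j=1-\xi^j$, with $\eta=\xi^J/2$. A policy with lag $c$ yields a plan with $V(cj)\ge v_j-\xi^J$ for all $j$. On the other hand, \eqref{eq:layer} gives $V(cj)\le v_{j-1}+\xi^{j-1}N_j(cj)$. Hence $N_j(cj)\ge1-2\xi$, and
\[
(1-2\xi)\log J\le\sum_{j=2}^JN_j(cj)\log\frac{j}{j-1}.
\]
The right-hand side is linear in the plan. For $s\in(c(i-1),ci]$ with $2\le i\le J$, the coefficient of $\pi_k(s)$ is
\[
\frac1k\Big(\log\frac k{i-1}\Big)_+\le\frac1{e(i-1)} .
\]
For $s\le c$, the coefficient is $(\log k)/k\le1/e$. Integrating over $s\le cJ$ gives
\[
(1-2\xi)\log J\le\frac ce\,(2+\log J).
\]
This is false for small $\xi$ and large $J$. \hfill$\qed$

\section{Extensions}\label{sec:ext}

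\noindent\textbf{Other Network Constraints.}
The positive results use only that $\feas$ is a compact convex set of nonnegative vectors containing $\vc{0}$. They therefore cover source routing on general graphs~\cite{liu} and multicast capacity constraints~\cite{li}. Noise that varies across sources is handled by including the source in the index $i$.

\vskip 0.2\baselineskip
\noindent\textbf{Other Welfare Functions.}
Lemma~\ref{lem:price} concerns menus alone. The inequality $W\ge V$ in the proof of Lemma~\ref{lem:transfer}, and the first half of Theorem~\ref{thm:lag}, use only continuity and the three properties in Lemma~\ref{lem:concave}. Every objective with these properties therefore admits lag $e$. It also admits ratio $0.82-\varepsilon$ on any range of horizons $[T_1,T_2]$ with $T_1>0$, by taking the menu on a fine geometric grid. Examples are the minimum and the geometric mean of the learners' expected utilities.

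\vskip 0.2\baselineskip
\noindent\textbf{Inexact Solutions.}
The inequality $W\ge V$ requires only that $v_j\le U(t_j\lam^j)$. Given approximate solutions of~\eqref{eq:opt} and lower estimates of their values, one can apply line~3 to the vertices of the increasing part of the upper concave hull. The resulting welfare is at least $0.82$ times that hull.

\section{Conclusion}\label{sec:conclusion}

An unknown acquisition time costs an unbounded factor under static rates. With logarithmically many rate changes it costs at most about $18\%$ of the welfare, and a speedup of $e$ lets a time-varying schedule remove the loss entirely. The main question left open is the exact value of $\rho^*$. We suspect that it is $\sqrt3/2$, but have not proved this. Since $\rho^*=r^*$, it is purely a question about the linear programs~\eqref{eq:lp}. Our hard instances for Theorems~\ref{thm:anytime} and~\ref{thm:lag} use many learners and very precise sensors, so better constants may hold for a single learner or for bounded $\Gmax$.

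\appendix

\subsection{Proof of Lemma~\ref{lem:concave}}

\begin{proof}
Clearly $U(\vc{0})=0$. Write $\Delta_iG(\vc{n})=G(\vc{n}+\vc{e}_i)-G(\vc{n})$. Since $G$ grows at most linearly, the Poisson series can be differentiated termwise. As in~\cite{liu}, this gives
\[
\partial_iU=\E[\Delta_iG],\qquad\partial_i\partial_jU=\E[\Delta_i\Delta_jG].
\]
Fix $\vc{n}$, and put $\vc{b}_i=A(\vc{n})^{-1/2}\vc{a}_i$. By the matrix determinant lemma, $\Delta_iG=\log(1+\|\vc{b}_i\|^2)\ge0$. Moreover, for all $i,j$, including $i=j$,
\[
\frac{\det A(\vc{n}+\vc{e}_i+\vc{e}_j)}{\det A(\vc{n})}
=(1+\|\vc{b}_i\|^2)(1+\|\vc{b}_j\|^2)-\langle\vc{b}_i,\vc{b}_j\rangle^2 .
\]
With $\vc{u}_i=\vc{b}_i/\sqrt{1+\|\vc{b}_i\|^2}$, it follows that
\[
-\Delta_i\Delta_jG=-\log\big(1-\langle\vc{u}_i,\vc{u}_j\rangle^2\big)=\sum_{k\ge1}\frac{\langle\vc{u}_i,\vc{u}_j\rangle^{2k}}k .
\]
The matrix $[\langle\vc{u}_i,\vc{u}_j\rangle^{2k}]_{ij}$ is the Gram matrix of the tensors $\vc{u}_i^{\otimes2k}$. Hence the Hessian of $U$ is negative semidefinite.
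\end{proof}

\subsection{Proof of Lemma~\ref{lem:ends}}

\begin{proof}
(a) All eigenvalues of $A(\vc{n})$ are at least one, so $I\preceq A(\vc{n})\preceq e^{G(\vc{n})}I$. Therefore
\[
g_i\ge\Delta_iG\ge\log\big(1+e^{-G}\|\vc{a}_i\|^2\big)\ge e^{-G}g_i .
\]
By Jensen's inequality,
\[
\langle\vc{g},\Lam\rangle\ge\frac d{ds}U(s\Lam)\ge e^{-U(s\Lam)}\langle\vc{g},\Lam\rangle .
\]
Integrating over $s\in[0,1]$ gives both bounds on $U$. Let $\gamma=\max_{\lam\in\feas}\langle\vc{g},\lam\rangle$. Then $\OPT(T)\le\gamma T$, while $\gamma t\le e^y-1\le(1+y)y$.

(b) We first compare $U(\Lam)$ with $\log\det A(\Lam)$, by a leave-one-out argument of the kind used in~\cite{mourtada}. The Poisson identity $\E[n_if(\vc{n})]=\Lambda_i\E[f(\vc{n}+\vc{e}_i)]$ and the Sherman--Morrison formula give
\[
\E\big[n_i\,\vc{a}_i^\top A(\vc{n})^{-1}\vc{a}_i\big]
=\Lambda_i\,\E\Big[\frac{\vc{a}_i^\top A(\vc{n})^{-1}\vc{a}_i}{1+\vc{a}_i^\top A(\vc{n})^{-1}\vc{a}_i}\Big].
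\]
The denominator is at most $e^{\Gmax}$. Summing over $i$ and adding $\E[\tr A(\vc{n})^{-1}]$, we get
\[
D\ge e^{-\Gmax}\,\E\big[\tr\big(A(\vc{n})^{-1}A(\Lam)\big)\big].
\]
The matrix $A(\vc{n})^{-1}A(\Lam)$ has positive eigenvalues. By the AM--GM and Jensen inequalities, its expected log-determinant is at most $D\Gmax$. Together with the concavity of $\log\det$, this yields
\begin{equation}\label{eq:fluid}
0\le\log\det A(\Lam)-U(\Lam)\le D\Gmax .
\end{equation}

Let $M(\lam)=\sum_i\lambda_i\vc{a}_i\vc{a}_i^\top$. Restrict these matrices to the sum of their ranges over $\lam\in\feas$. By convexity, one of them is nonsingular there. Let $\lam^\infty$ maximize $\det M(\lam)$ on this subspace. As in~\cite{kiefer}, first-order optimality gives $\tr(M(\lam^\infty)^{-1}M(\lam))\le D$ for all $\lam\in\feas$. Hence $M(\lam)\preceq D\,M(\lam^\infty)$, and so
\[
A(T\lam)\preceq KD\cdot A(T\lam^\infty/K).
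\]
By~\eqref{eq:fluid}, the difference $U(T\lam)-U(T\lam^\infty/K)$ is at most $D\log(KD)+D\Gmax\le\Gamma\log(eK\Gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

\begin{proof}
Let $T\le t_J$, and let $\vc{\alpha}$ attain the maximum that defines $V(T)$. Then
\[
\Lam(T)=\sum_j\mu_j(T)\,t_j\lam^j\ge\sum_j\alpha_j\,t_j\lam^j .
\]
Since $\sum_j\alpha_j\le1$, Lemma~\ref{lem:concave} gives
\[
W(T)\ge\sum_j\alpha_jU(t_j\lam^j)=V(T)\ge\rho\,\bar v(T).
\]
Moreover, $\OPT(T)\le(1+\varepsilon)\bar v(T)$. For $T\le t_1$ this is Lemma~\ref{lem:ends}(a), and for larger $T$ it follows from $v_{j+1}\le(1+\varepsilon)v_j$.

If $t_J\le T\le t_J/(1-\varepsilon)$, then $W(T)\ge\rho v_J$, and $\OPT(T)\le v_J/(1-\varepsilon)$ by~\eqref{eq:scale}. If $T\ge t_J/(1-\varepsilon)$, then $\Lam(T)\ge\varepsilon T\lam^\infty$. Lemma~\ref{lem:ends}(b) with $K=1/\varepsilon$ then gives $W(T)\ge\OPT(T)-\varepsilon v_J\ge(1-\varepsilon)\OPT(T)$.
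\end{proof}

\subsection{Proof of Lemma~\ref{lem:line}}

\begin{proof}
Choose a positive integer $K$ such that all $h_j=Kt_j$ are integers. The network has three large parameters, $d$, $M$, and $b$.

Routers $0,1,\dots,M$ form a directed line, whose $M$ links have capacity $Kd$. For each $\ell\in\{h_J,\dots,M\}$, a learner is attached to router $\ell$. It has its own type, identity prior covariance on $\reals^d$, and unit noise. Fix unit vectors $\vc{u}_1,\dots,\vc{u}_{d^2}\in\reals^d$, any $d$ of which are linearly independent. For each $\ell$ and $j$, a source attached to router $\ell-h_j$ generates samples of the type of $\ell$, with the \emph{class-$j$} features
\[
e^{bv_j/2}\vc{u}_1,\ \dots,\ e^{bv_j/2}\vc{u}_{d^2}.
\]
These generation rates, and the capacities of the access links, all equal $Kd$. Put $Z=bMd$.

(a) Send every learner class-$j$ samples at total rate $d/t_j$, split evenly over the $d^2$ features. Each link of the line carries at most $h_j$ of these flows, so this is feasible.

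By time $t_j$, a learner has received $P\sim\mathrm{Poisson}(d)$ samples. The expected number of pairs of samples with equal features is $1/2$, and $\E[(d-P)_+]\le\sqrt d/2$. The number $Y$ of distinct features received thus satisfies $\E[\min\{Y,d\}]\ge d-\sqrt d$.

For a set $S$ of at most $d$ of the unit vectors, with Gram matrix $H_S$, we have
\[
\det\Big(I+e^{bv_j}\sum_{i\in S}\vc{u}_i\vc{u}_i^\top\Big)\ge e^{bv_j|S|}\det H_S .
\]
Also, $\log\det H_S\ge-C_d$ for a constant $C_d$ independent of $S$, $b$, and $M$. Hence
\[
\frac{\OPT(t_j)}Z\ge\frac{M-h_J+1}M\Big(v_j\big(1-d^{-1/2}\big)-\frac{C_d}{bd}\Big).
\]
This is at least $v_j-\eta$ if $d$ and $M$, and then $b$, are large enough.

(b) Let $y_j(s)$ be the expected total rate of class-$j$ samples that the policy delivers at time $s$. Every such flow crosses $h_j$ links of the line. Adding the $M$ capacity constraints gives $\sum_jh_jy_j(s)\le MKd$. Therefore
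\[
\pi_j(s)=t_jy_j(s)/(Md)
\]
is a plan, and the expected number of class-$j$ samples delivered by time $T$ is $Md\,\mu_j(T)$.

Fix $\theta\ge0$ and one learner. Replace $I$ by $e^{b\theta}I$ in its determinant, which can only increase it, and add the samples one at a time. The initial log-determinant is $db\theta$. Each class-$j$ sample adds at most
\[
\log\big(1+e^{b(v_j-\theta)}\big)\le b(v_j-\theta)_++\log2 .
\]
There are at most $M$ learners, and $\sum_j\mu_j(T)\le T/t_1$. Taking expectations,
\[
\frac{W(T)}Z\le\theta+\sum_j\mu_j(T)(v_j-\theta)_++\frac{T\log2}{b\,t_1}.
\]
For large $b$, the last term is at most $\eta$ for all $T\le3t_J$. Minimizing over $\theta$ and using~\eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}

\begin{proof}
Let $\rho=0.82$. We first show that, for all real $z$ and $N=\kappa z_+$,
\begin{equation}\label{eq:scalar}
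\min\{1,N\}-Ne^{-z}\ge(\rho-e^{-z})_+ .
\end{equation}
For $z\le0$, both sides vanish. Let $z>0$. The left-hand side is nonnegative, because $Ne^{-z}\le N$ and $Ne^{-z}\le\kappa/e<1$. It remains to show that it falls short of $1-e^{-z}$ by at most $0.18$.

If $N\ge1$, the shortfall is
\[
(\kappa z-1)e^{-z}\le\kappa e^{-1-1/\kappa}=\tfrac{15}{13}e^{-28/15}<0.179 .
\]
If $N\le1$, the shortfall is
\[
(1-\kappa z)(1-e^{-z})\le(1-\kappa z)\frac{2z}{2+z}.
\]
The last expression is at most $0.18$ if and only if $2\kappa z^2-1.82z+0.36\ge0$. This always holds, since $1.82^2=3.3124<3.32<2.88\kappa$. This proves~\eqref{eq:scalar}.

Now fix $T\in(0,t_J]$, and let $k$ be the entry being run at time $T$. Define the current price
\[
p=p_k\,e^{-\mu_k(T)/\kappa}.
\]
Then $p\le p_k$, and $p\ge p_{k+1}$ if $k<J$. Put $z_j=\log(p_j/p)$. Since $\mu_j(T)=\kappa\log(p_j/p_{j+1})$ for $j<k$, the sums telescope, and
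\[
N_j(T)=\kappa\,(z_j)_+\qquad\text{for all }j.
\]
Write $\Delta v_j=v_j-v_{j-1}$ and $\Delta t_j=t_j-t_{j-1}$, so that $p\,\Delta t_j=e^{-z_j}\Delta v_j$. The plan is never idle, so $T=\sum_j\mu_j(T)t_j=\sum_jN_j(T)\Delta t_j$. By~\eqref{eq:layer} and~\eqref{eq:scalar},
\begin{align*}
V(T)-pT&=\sum_j\Delta v_j\big(\min\{1,N_j(T)\}-N_j(T)e^{-z_j}\big)\\
&\ge\sum_j(\rho\,\Delta v_j-p\,\Delta t_j)_+\\
&\ge\int_0^T\big(\rho\,\bar v'(s)-p\big)\,ds=\rho\,\bar v(T)-pT .
\end{align*}
Adding $pT$ to both sides gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometric}}

\begin{proof}
Let $R=Q+2$, and take an optimal plan. Apply~\eqref{eq:dual} at time $t_j$ with $\theta=Q^{j-1}$, divide by $v_j$, and sum over $j$:
\[
Jr\le\frac JQ+\sum_{j=1}^J\sum_{k=1}^J\mu_k(t_j)\big(Q^{k-j}-1/Q\big)_+ .
\]
The double sum is linear in the plan. For $s\in(t_{i-1},t_i]$, the coefficient of $\pi_k(s)$ is zero if $k<i$. If $k\ge i$, it is $R^{-k}\varphi_{k-i}$, where
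\[
\varphi_l=\sum_{u=0}^l\big(Q^u-1/Q\big).
\]
These sums satisfy
\[
\varphi_{l+1}=\varphi_l+Q\big(Q^l-1/Q\big)+\varphi_0\le(Q+2)\,\varphi_l=R\varphi_l .
\]
Every coefficient on $(t_{i-1},t_i]$ is therefore at most $R^{-i}\varphi_0$. This interval has length $R$ for $i=1$, and length $R^i(1-1/R)$ for $i\ge2$. Since $\varphi_0=1-1/Q$, integration gives
\[
Jr\le\frac JQ+\Big(1-\frac1Q\Big)\Big(1+(J-1)\Big(1-\frac1R\Big)\Big).
\]
Dividing by $J$, we obtain $r\le1-(1-1/Q)/R+1/J$.
\end{proof}

\end{document}
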